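\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\tp}{^\top}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hrow}{h_{\operatorname{row}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Statistical Limits of\\Convexly Regularized Neural Networks}
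\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are usually regularized through convex functions of their weights, while their sharpest statistical guarantees rest on combinatorial sparsity constraints. It has been unclear whether a better analysis or a better convex regularizer could close this gap. In this paper, we study all convex regularizers that ignore the signs of the weights and the order of the neurons. We prove that with $n$ high-dimensional samples, each of them yields ReLU networks of path norm $O(\sqrt n)$, whatever the tuning, depth, and width. This ceiling determines, for every individual target function, the sample size that the best such regularizer needs for a fixed accuracy, and it shows that one version of scale regularization is optimal for all targets at once. A polynomial version holds for wide networks in every dimension. We then give three examples in which all of these regularizers fall behind sparsity constraints: they need exponentially many samples in the depth, they cannot beat the rate $1/\sqrt n$ even for a single neuron, and their best rate for $\beta$-smooth functions of one input, $\beta\le2$, is $n^{-\beta/(\beta+2)}$ rather than $n^{-2\beta/(2\beta+1)}$.
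\end{abstract}

\section{Introduction}

Neural networks typically have many more parameters than there are samples, so that their accuracy depends on some form of regularization. In practice, the regularizer is mostly a convex function of the weights, such as weight decay, the $\ell_1$-norm, or a group norm. But we know little about what such regularizers can and cannot learn.

There are two main types of guarantees. Constraints on the number of nonzero weights lead to fast rates with a mild dependence on the depth \citep{SH20}, and so do nonconvex surrogates of these constraints \citep{OK22}. Constraints on norms of the weights lead to the rate $1/\sqrt n$ multiplied by a product over the layers \citep{NTS15,GRS18,BK19,Sel23}. The first type is combinatorial, and the second can be exponential in the depth. \citet{TXL21} set out to avoid both problems. They split a network into a scale and an orientation, restrict the orientation to the unit ball of a general regularizer, and penalize the scale. The error of this \emph{scale regularization} is bounded by the scale of the target times an effective noise of order $1/\sqrt n$. Their work leaves open whether a suitable regularizer and tuning can match sparsity constraints. They expect that the rate $1/\sqrt n$ cannot be improved in general, by analogy with the lasso, and they note that a proof is missing.

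Minimax lower bounds over norm balls \citep{KB17,GTL24} do not answer these questions. They concern the hardest target in a ball, and they apply to all estimators alike. Hence, they say nothing about a given target, and they cannot separate convex regularization from sparsity constraints.

In this paper, we derive lower bounds that hold for each target and for all regularizers in a large class simultaneously. Our strategy is to study the convex hull of a parameter's images under the symmetries of the regularizer. We show that if the parameter has a large path norm, this hull contains a network that memorizes the data. We call the construction \emph{rewiring}. It puts a ceiling on the path norm of every regularized estimator, even if the regularizer is designed with knowledge of the target.

The ceiling is sharp. Consider a target that depends on few of $d$ inputs, where $d$ is large, and let $\kappa$ be the smallest path norm at which it can be approximated to a fixed accuracy. We find that the best regularizer needs a sample size of the order of
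\[
\kappa^2\log d,
\]
and that scale regularization with a row-wise $\ell_1$-norm and a universal tuning parameter attains this order, up to a factor that depends only on the accuracy and the depth. Thus, the scale in the known guarantees is no artifact of their proofs. In a second step, we specialize to deep, sparse, and smooth targets. In particular, we confirm the expectation of \citet{TXL21}, for $\ell_1$-regularization and for every other symmetric convex regularizer.

The closest earlier work is \citet{POWSS24}. They separate one from two hidden layers under weight decay by comparing the estimator with an explicit interpolator, and we borrow this comparison. But it requires computing the regularizer at the interpolator, which is impossible when the regularizer is unspecified. Rewiring instead builds the interpolator out of the estimator itself, at no cost in the depth. In linear regression, slow rates are known for the lasso \citep{DHL17} and for coordinate-separable penalties \citep{ZWJ17}, and \citet{CM22} establish barriers for general convex penalties under proportional asymptotics. The use of invariance for lower bounds goes back at least to \citet{Ng04}.

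In Section~\ref{sec:main}, we establish the ceiling and the resulting bounds for general targets. In Section~\ref{sec:examples}, we work out three examples. In Section~\ref{sec:tech}, we state the rewiring, interpolation, and oscillation properties behind these results. In Section~\ref{sec:proofs}, we give the proofs. In Section~\ref{sec:discussion}, we discuss scope and limitations.

\section{Convex regularization for neural networks}\label{sec:main}

We first specify the regularizers and estimators. We then state the ceiling and draw its statistical consequences. Throughout, $C$ denotes a large enough numerical constant that may change from line to line, while $C_0,C_1,C_2\ge1$ are fixed numerical constants.

\subsection{Regularizers and estimators}

Consider data $(\x_1,y_1),\dots,(\x_n,y_n)\in[-1,1]^d\times\R$, $n\ge2$, with $y_i=g_*(\x_i)+u_i$. We fit networks
\[
g_{\Theta,b}(\x):=b^L+W^Lf\bigl(\cdots b^1+W^1f(b^0+W^0\x)\bigr)
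\]
with weights $\Theta=(W^L,\dots,W^0)$, $W^l\in\R^{p_{l+1}\times p_l}$, and shifts $b=(b^L,\dots,b^0)$. Here, $L\ge1$, $p_0=d$, $p_{L+1}=1$, and $f(t):=t\vee0$ acts coordinatewise. The number of weights is $P$. As is common, the shifts are not regularized.

A \emph{regularizer} is a convex function $h$ of $\Theta$ that has values in $[0,\infty]$ and vanishes exactly at zero. We call it \emph{symmetric} if it is invariant under
\[
W^l\mapsto Q_{l+1}W^lQ_l\tp\qquad\text{for }l\in\{0,\dots,L\},
\]
where $Q_0,\dots,Q_L$ are arbitrary signed permutation matrices and $Q_{L+1}:=1$. We call it \emph{absolute} if it is symmetric and $h(\Theta)=h(|\Theta|)$, with absolute values taken entrywise. Weight decay, the $\ell_1$-norm, the elastic net, sorted $\ell_1$-norms, group norms over rows or columns, and
\[
\hrow(\Theta):=\max_{l,k}\sum_{j}|W^l_{kj}|
\]
are absolute. So are their sums and maxima, their versions with layer-specific tuning parameters, and their restrictions to a box $\max_{l,k,j}|W^l_{kj}|\le B$. Sums of spectral or nuclear norms are symmetric.

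We consider all estimators $\hg:=g_{\hT,\widehat b}$ of the form
\begin{equation}\label{est}
(\hT,\widehat b)\in\argmin_{\Theta,b}\Bigl\{\mathcal L\bigl(g_{\Theta,b}(\x_1),\dots,g_{\Theta,b}(\x_n)\bigr)+\varphi\bigl(h(\Theta)\bigr)\Bigr\}
\end{equation}
with a finite objective value. The loss $\mathcal L:\R^n\to[0,\infty]$ is any function that is minimal at $(y_1,\dots,y_n)$, and $\varphi$ is any strictly increasing function with $\varphi(\infty)=\infty$. All of $\mathcal L$, $\varphi$, and $h$ may depend on the data and on $g_*$. The choice $\varphi(t)=\lambda t$ gives the usual penalized estimators, and a loss with values in $\{0,\infty\}$ gives minimum-norm interpolation. For a norm $h$, the choice $\varphi(t)=\lambda t^{L+1}$ gives the scale regularization of \citet{TXL21}, because $f$ is nonnegative homogeneous.

We measure the size of a network in two ways. For a nonempty set of inputs $S\subset\{1,\dots,d\}$, the \emph{path norm} \citep{NTS15} and the \emph{gain} are
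\[
\kappa_S(\Theta):=\sum_{j\in S}\bigl(|W^L|\cdots|W^0|\bigr)_j,\qquad
\gamma_S(\Theta):=\max_{D_1,\dots,D_L}\sum_{j\in S}\bigl|(W^LD_L\cdots W^1D_1W^0)_j\bigr|,
\]
where the $D_l$ range over the diagonal matrices with entries in $\{0,1\}$. We write $\kappa(\Theta)$ if $S$ contains all inputs. The gain bounds the slopes of the network in the inputs $S$, and $\gamma_S(|\Theta|)=\kappa_S(\Theta)$.

\subsection{A ceiling on the scale}\label{sec:ceiling}

Assume now that the samples are i.i.d.\ with $|y_i|\le1$ and $\E[u_i\mid\x_i]=0$; the noise may be zero. Assume also that the coordinates of $\x_i$ are i.i.d.\ and symmetric with variance at least $1/3$. The uniform distributions on $[-1,1]^d$ and $\{\pm1\}^d$ are examples. We use the shorthands
\[
\ell(m,s):=m\wedge\log\Bigl(\frac{ed}{m\vee s}\Bigr),\qquad
\Lambda:=\log(2d)+L\log(2Ln),\qquad
\lambda_n:=C\sqrt{\frac{\Lambda}{n}}.
\]

\begin{theorem}[Ceiling on the scale]\label{thm:ceiling}
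Consider one of the following cases:
\begin{enumerate}
\item[(a)] $d\ge Cn$. Set $\bar\kappa_S:=C\sqrt{n/\ell(n,|S|)}$ and $t:=e^{-n}$.
\item[(b)] $d\ge Cn\log(n)/k$ and $p_1\ge k$ for a given positive integer $k\le n/(2\log n)$. Set $\bar\kappa_S:=Ck^{5/2}\sqrt n$ and $t:=2/n$.
\item[(c)] $d$ is arbitrary, the inputs are uniform on $[-1,1]^d$, and $p_1\ge n$. Set $\bar\kappa_S:=40|S|n^5$ and $t:=0.1$.
\end{enumerate}
Then, with probability at least $1-t$, all estimators~\eqref{est} satisfy for all $S$ that
\[
\gamma_S(\hT)\le\bar\kappa_S\quad\text{if $h$ is symmetric,}\qquad\qquad
\kappa_S(\hT)\le\bar\kappa_S\quad\text{if $h$ is absolute.}
\]
\end{theorem}

\noindent Neither the ceiling nor the event depends on the regularizer, the tuning, the loss, or the depth. Case~(a) has no condition on the architecture at all. Its proof uses no hidden shifts and only the fact that $f$ is the identity on $[0,\infty)$, so that it also covers leaky ReLU and ELU activations.

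We now turn to prediction. Write $[t]:=(-1)\vee t\wedge1$. For a given architecture, define the excess risk and the approximation error at scale $\kappa$ by
\[
\exc(g):=\E_{\x}\bigl([g(\x)]-g_*(\x)\bigr)^2,\qquad
\app(\kappa):=\inf\bigl\{\exc(g_{\Theta,b}):\kappa(\Theta)\le\kappa\bigr\}.
\]
Clipping can only reduce the error, so that our lower bounds also hold without it. Let $\hg_{\operatorname{row}}$ be the scale-regularized estimator that minimizes
\[
\frac1n\sum_{i=1}^n\bigl(y_i-[g_{\Theta,b}(\x_i)]\bigr)^2+\lambda_n\hrow(\Theta)^{L+1}.
\]

\begin{theorem}[Bounds for every target]\label{thm:target}
Assume that $g_*$ depends only on the inputs in $S$, which may be all inputs. In each case of Theorem~\ref{thm:ceiling}, it holds with probability at least $1-t$ that all estimators~\eqref{est} with an absolute regularizer satisfy
\begin{equation}\label{lower}
\exc(\hg)\ge\app(\bar\kappa_S).
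\end{equation}
On the other hand, for all $n$ and $d$, it holds with probability at least $1-1/n$ that
\begin{equation}\label{upper}
\exc(\hg_{\operatorname{row}})\le\inf_{\kappa\ge0}\bigl\{\app(\kappa)+2\lambda_n(\kappa+1)\bigr\}.
\end{equation}
\end{theorem}

\noindent The upper bound is of a known type \citep{GRS18,BK19,TXL21}. It is informative as long as the scale is below $1/\lambda_n$. The lower bound is our main result: in Case~(a), it shows that no absolute regularizer reaches substantially beyond that scale, for any target. Together, the bounds give the following:

\begin{corollary}[Optimality of scale regularization]\label{cor:opt}
Assume that $g_*$ depends only on the inputs in $S$ and that $C(n\vee|S|)^2\le d\le e^n$. Suppose that with $n$ samples, some estimator~\eqref{est} with an absolute regularizer has excess risk at most $\varepsilon\in(0,1)$ with probability larger than $e^{-n}$. Then, on the same architecture and with
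\[
n'\ge\frac{CL\log(2L/\varepsilon)}{\varepsilon^2}\,n
\]
samples, $\exc(\hg_{\operatorname{row}})\le2\varepsilon$ with probability at least $1-1/n'$.
\end{corollary}

\noindent The factor does not depend on the target, the competing regularizer, the dimension, or the widths. If we only assume $d\ge Cn$, the same argument loses a further factor of at most $\log d$. Cases~(b) and~(c) give the corresponding statement with a polynomial loss in lower dimensions.

\section{Three examples: deep, sparse, and smooth targets}\label{sec:examples}

We now compare convex regularization with sparsity constraints. In the spirit of \citet{SH20}, let $\hg_{\nu,B}$ be the least-squares estimator over the networks that have at most $\nu$ nonzero weights and shifts, all in $[-B,B]$. In the setting of Section~\ref{sec:ceiling}, we clip these networks.

Our first example is the sawtooth function of \citet{Tel16}.

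\begin{corollary}[Deep targets]\label{cor:deep}
In the setting of Section~\ref{sec:ceiling}, let the inputs be uniform on $[-1,1]^d$, and let $g_*$ be the $H$-fold iterate of $t\mapsto2|t|-1$ applied to the first input. Then, whatever $L$ is, the bound $\exc(\hg)\ge1/13$ holds
\begin{enumerate}
\item[(i)] for all absolute regularizers with probability at least $1-e^{-n}$ if $n\le(16^H\wedge d)/C$;
\item[(ii)] for all symmetric regularizers with probability at least $0.9$ if $n\le(2^{H/5}/3)\wedge p_1$.
\end{enumerate}
If $L=H$ and $p_1,\dots,p_L\ge2$, then $\exc(\hg_{\operatorname{row}})\le C\sqrt{16^H\Lambda/n}$ with probability at least $1-1/n$, and
\[
\E\exc(\hg_{6H,2})\le\frac{CH^2\log(Pn)}{n}.
\]
\end{corollary}

\noindent Hence, the exponential dependence on the depth cannot be removed by any symmetric regularizer, even for $d=1$ and without noise. For absolute regularizers in high dimensions, the base $16$ is exact. This is compatible with the bound of \citet{TXL21}, which decreases in the depth for a fixed scale: the exponential factor sits in the scale of the target.

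For the other two examples, we move to their setting. The loss is $\mathcal L(v)=\sum_i(y_i-v_i)^2/n$, the noise is i.i.d.\ standard normal and independent of the inputs, and the accuracy is measured by
\[
\err^2(g):=\frac1n\sum_{i=1}^n\bigl(g(\x_i)-g_*(\x_i)\bigr)^2.
\]
Nothing is clipped here, including in the definition of $\hg_{\operatorname{row}}$.

\begin{theorem}[Sparse targets]\label{thm:sparse}
Let $d\ge n$, $\ell_0:=\log(ed/n)$, and $g_*(\x):=\kappa_*(x_1\vee0)$ with $C\sqrt{\ell_0/n}\le\kappa_*\le\sqrt{n/\ell_0}$. There are inputs $\x_1,\dots,\x_n\in[-1,1]^d$, with an empirical second moment in $[1/8,1]$ in each coordinate, such that with probability at least $0.9$, all estimators~\eqref{est} with a symmetric regularizer satisfy
\[
\err^2(\hg)\ge\frac{\kappa_*}{C}\sqrt{\frac{\log(ed/n)}{n}}.
\]
This remains true if the estimator uses other activation functions, omits the shifts, or has a separate outer scale as in \citet{TXL21}.
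\end{theorem}

\noindent The target has only $L+1$ nonzero weights, so that sparsity constraints achieve the error $CL^2\log(Pn)/n$ by Lemma~\ref{lem:sparse} below. The theorem is, therefore, the network analog of \citet[Proposition~4]{DHL17} that \citet{TXL21} anticipate; as in that proposition, the dimension grows with $n$. For fixed $L$ and $d\ge n^2$, $\ell_1$-scale regularization attains the lower bound up to a constant (see Lemma~\ref{lem:insample}).

Our last example concerns the simplest of the compositional classes in \citet{SH20}. For $\beta\in(0,2]$, let $\mathcal H_\beta$ consist of the functions $\x\mapsto\phi(x_j)$, where $j$ is arbitrary and $\phi$ is in the unit H\"older ball on $[-1,1]$. That is, the derivatives of $\phi$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by one, and the last of them is H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant one.

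\begin{theorem}[Smooth targets]\label{thm:smooth}
Let $m$ be a divisor of $n$ with $C\Lambda\le m\le d/C$. Let the inputs consist of $m$ independent uniform points in $[-1,1]^d$, each used $n/m$ times. There is a $g_*\in\mathcal H_\beta$ such that with probability at least $0.9$, all estimators~\eqref{est} with an absolute regularizer satisfy
\[
\err^2(\hg)\ge\frac{1}{C\Lambda^2}\Bigl(m^{-\beta/2}\wedge\frac mn\Bigr).
\]
On the other hand, if $p_1\ge n$, it holds for all inputs, all $g_*\in\mathcal H_\beta$, and suitable $\nu,B$ that
\[
\err^2(\hg_{\operatorname{row}})\le C\Lambda\,n^{-\frac{\beta}{\beta+2}}
\qquad\text{and}\qquad
\E\err^2(\hg_{\nu,B})\le CL^2\log(Pn)\,n^{-\frac{2\beta}{2\beta+1}},
\]
where the first bound has probability at least $1-1/n$.
\end{theorem}

\noindent The choice $m\asymp n^{2/(\beta+2)}$ shows that, up to powers of $\Lambda$, the best rate that absolute regularizers can guarantee for general inputs is exactly $n^{-\beta/(\beta+2)}$. This is the classical rate for four relevant inputs rather than one. The choice $m=n$ shows that a gap remains for plain i.i.d.\ inputs if $\beta<3/2$. For Lipschitz functions, for example, no absolute regularizer then beats $n^{-1/2}$, while sparsity constraints give $n^{-2/3}$.

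\section{Further technical results}\label{sec:tech}

We now state the three properties that drive the lower bounds. For $s\in\{1,\dots,d\}$, define
\[
\B_s:=\bigl\{\av\in\R^d:\|\av\|_1\le1,\ \|\av\|_\infty\le1/s\bigr\}.
\]
The central result says that a symmetric regularizer cannot control what the gain of a network is used for.

\begin{proposition}[Rewiring]\label{prop:rewire}
Let $h$ be symmetric, $S$ a nonempty set of inputs, $k\in\{1,\dots,p_1\}$, and
\[
\psi(\x):=\sum_{r=1}^kc_rf(\av_r\tp\x+t_r)\qquad\text{with }c_r\in[-1,1],\ \av_r\in\B_{|S|},\ t_r\in\R.
\]
For every $\Theta$, there are weights $\Theta'$ with $h(\Theta')\le h(\Theta)$ and shifts $b'$ that vanish outside the first layer such that
\[
g_{\Theta',b'}(\x)=\frac{\gamma_S(\Theta)}{2k^3}\,\psi(\x)\qquad\text{whenever }\psi(\x)\ge0.
\]
If $h$ is absolute, the same holds with $\kappa_S(\Theta)$ in place of $\gamma_S(\Theta)$.
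\end{proposition}

The second result supplies functions $\psi$ that memorize the data. It is a version of a known property of random polytopes \citep{LPRT05}, and our proof follows the small-ball approach of \citet{Men20}.

\begin{proposition}[Interpolation]\label{prop:interp}
There is a numerical constant $C_1$ with the following property. Let $X\in[-1,1]^{m\times d}$, $d\ge C_1m$, have i.i.d.\ symmetric entries with variance at least $1/3$. Then, with probability at least $1-e^{-m}$,
\[
[-1,1]^m\subset C_1\sqrt{m/\ell(m,s)}\;X\B_s\qquad\text{for all }s\in\{1,\dots,d\}.
\]
\end{proposition}

The third result shows that oscillations require a large scale. It is a quantitative form of the frequency control found by \citet{NN26}.

\begin{lemma}[Oscillations]\label{lem:osc}
Let $\x$ be uniform on $[-1,1]^d$ and $\chi_N(\x):=\cos(\pi N(x_1+1))$ for a positive integer $N$. For $g=g_{\Theta,b}$ and for $g=[g_{\Theta,b}]$, it holds that
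\[
\bigl|\E\,g(\x)\chi_N(\x)\bigr|\le\frac{\kappa_{\{1\}}(\Theta)}{\pi^2N^2}\wedge\frac{2\gamma_{\{1\}}(\Theta)}{\pi^2N}.
\]
\end{lemma}

\section{Additional materials and proofs}\label{sec:proofs}

We first collect auxiliary results and then prove all statements in order.

\subsection{Additional materials}

Let $\Q_l$ be the convex hull of the signed $p_l\times p_l$ permutation matrices. The first lemma lists the operations that convexity and symmetry allow.

\begin{lemma}[Averaging]\label{lem:avg}
A sublevel set $\K$ of a symmetric regularizer is closed under each of the following operations:
\begin{enumerate}
\item[(i)] $(W^l,W^{l-1})\mapsto(W^lQ\tp,QW^{l-1})$, where $l\in\{1,\dots,L\}$ and $Q$ is a permutation matrix or a diagonal matrix with entries in $[-1,1]$;
\item[(ii)] $W^0\mapsto W^0\xi\av\tp$, where $\xi\in\{0,\pm1\}^d$ has $s$ nonzero entries and $\av\in\B_s$;
\item[(iii)] $W^1\mapsto cW^1$, where $c\in[-1,1]$.
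\end{enumerate}
\end{lemma}

The other lemmas adapt known results to networks with free shifts. Define
\[
\G:=\bigl\{g_{\Omega,b}-g_{\Omega,b}(\boldsymbol 0):\hrow(\Omega)\le1\bigr\}.
\]
The functions in $\G$ are bounded by one on $[-1,1]^d$, and $c\,\G\subset\G$ for $|c|\le1$. The next lemma combines the rescaling of \citet{NTS15} with the peeling of \citet{GRS18}; see \citet{NN26} for a similar discretization of the activations.

\begin{lemma}[Rescaling and effective noise]\label{lem:noise}
It holds that $\kappa(\Theta)\le\hrow(\Theta)^{L+1}$. Every $g_{\Theta,b}$ equals some $g_{\Theta',b'}$ with $\hrow(\Theta')^{L+1}\le\kappa(\Theta)$, and $g_{\Theta,b}-g_{\Theta,b}(\boldsymbol 0)\in\kappa(\Theta)\G$. Moreover, for $m\le n$, fixed $\x_1,\dots,\x_m\in[-1,1]^d$ and $w\in\R^m$, and independent random signs $\zeta_i$, the bound
\[
\sup_{g\in\G}\Bigl|\sum_{i=1}^m\zeta_iw_ig(\x_i)\Bigr|\le C\|w\|_2\sqrt\Lambda
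\]
holds both in expectation and with probability at least $1-1/(2n)$.
\end{lemma}

This gives a version of the prediction guarantee of \citet{TXL21}.

\begin{lemma}[In-sample guarantee]\label{lem:insample}
Assume standard normal noise, and let $\pen$ be any function with $\pen(\Theta)\ge\kappa(\Theta)$. With probability at least $1-1/n$, every minimizer of the least-squares loss plus $\lambda_n\pen(\Theta)$ satisfies
\[
\err^2(\hg)\le\inf_{\Theta,b}\bigl\{\err^2(g_{\Theta,b})+2\lambda_n\pen(\Theta)\bigr\}+\lambda_n^2.
\]
\end{lemma}

\noindent The lemma applies to $\pen(\Theta)=\hrow(\Theta)^{L+1}$ and to $\pen(\Theta)=(\|\Theta\|_1/(L+1))^{L+1}$. Both equal $\kappa_*$ at the balanced single path that represents the target of Theorem~\ref{thm:sparse}.

\begin{lemma}[Sparsity constraints]\label{lem:sparse}
For $B\ge1$ and every network $g$ that is feasible for $\hg_{\nu,B}$, it holds under standard normal noise that
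\[
\E\err^2(\hg_{\nu,B})\le C\err^2(g)+\frac{C\nu L\log(PnB)}{n}.
\]
In the setting of Section~\ref{sec:ceiling}, the same holds with $\exc$ in place of $\err^2$.
\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:ceiling}}
\begin{proof}
The idea is that a network of large gain can be rewired into an interpolator with room to spare. Let $s:=|S|$, and suppose that
\begin{equation}\label{memo}
y_i+1=\rho\,\psi(\x_i)\qquad\text{for all }i
\end{equation}
for some $\rho>0$ and some $\psi$ as in Proposition~\ref{prop:rewire}. We claim that $\gamma_S(\hT)\le2k^3\rho$.

Otherwise, $\theta:=(2k^3\rho/\gamma_S(\hT))^{1/(L+1)}<1$. Apply Proposition~\ref{prop:rewire} to $\hT$. Since $\psi(\x_i)\ge0$ and $b'$ vanishes outside the first layer,
\[
g_{\theta\Theta',\theta b'}(\x_i)=\theta^{L+1}g_{\Theta',b'}(\x_i)=y_i+1.
\]
With the output shift $-1$, this network interpolates the data and thus minimizes the loss. We use 1.~convexity and $h(0)=0$, 2.~the proposition, and 3.~$0<h(\hT)<\infty$ to get
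\[
h(\theta\Theta')\le\theta h(\Theta')\le\theta h(\hT)<h(\hT).
\]
This contradicts~\eqref{est}. For absolute $h$, the same argument gives $\kappa_S(\hT)\le2k^3\rho$. It remains to establish~\eqref{memo}.

\emph{Case~(a):} Apply Proposition~\ref{prop:interp} to the matrix with rows $\x_i\tp$. On its event, there is for each $s$ an $\av\in\B_s$ with $y_i+1=\rho\,\av\tp\x_i$ for $\rho:=2C_1\sqrt{n/\ell(n,s)}$. Take $k=1$ and $\psi(\x)=f(\av\tp\x)$.

\emph{Case~(b):} We use one neuron per block of samples, as in classical memorization arguments \citep{Baum88}. Split the samples into $k$ blocks of size at most $m:=\lceil n/k\rceil\in[2\log n,2n/k]$, and set $\rho:=3C_1\sqrt m$. Let $\av_r$ be the shortest vector in $\rho\B_d$ with $\av_r\tp\x_i=y_i+2$ for all $i$ in block $r$, and $\av_r:=\boldsymbol 0$ if there is none. The conclusion of Proposition~\ref{prop:interp} passes to subsets of the rows. Hence, all $k$ systems are solvable except with probability $ke^{-m}\le1/n$.

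The vector $\av_r$ depends only on block $r$, and $\|\av_r\|_2^2\le\rho^2/d$. For $i$ outside that block, Hoeffding's inequality gives
\[
\Prob(\av_r\tp\x_i>1)\le e^{-d/(2\rho^2)}\le n^{-3}.
\]
Thus, with probability at least $1-2/n$, it holds that $\sum_rf(\av_r\tp\x_i-1)=y_i+1$ for all $i$. Since $\B_d\subset\B_s$, this is~\eqref{memo}, and $2k^3\rho\le Ck^{5/2}\sqrt n$.

\emph{Case~(c):} Set $\Delta:=1/(5n^2)$. Except with probability $\binom n2\Delta\le0.1$, the ordered first coordinates $v_1<\dots<v_n$ of the inputs have gaps of at least $\Delta$. Interpolate linearly between the value $0$ at $v_0:=v_1-\Delta$ and the corresponding values $y_i+1\in[0,2]$ at $v_1,\dots,v_n$. All slopes are at most $2/\Delta$ in absolute value. The interpolant is, therefore, a combination of the functions $f(x_1-v_r)=sf(x_1/s-v_r/s)$, $r\in\{0,\dots,n-1\}$, with coefficients of size at most $4/\Delta$. This gives~\eqref{memo} with $k=n$ and $\rho=4s/\Delta$, so that $2k^3\rho=40sn^5$.
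\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:target}}
\begin{proof}
We prove the two bounds in order.

\emph{Lower bound:} The coordinates of $\x$ are independent, and $g_*$ depends only on those in $S$. By Fubini's theorem, we can freeze the other coordinates in $\hg$ at values that do not increase the excess risk. Absorbing these values into $b^0$ gives a network with path norm $\kappa_S(\hT)$. Hence, $\exc(\hg)\ge\app(\kappa_S(\hT))$, and Theorem~\ref{thm:ceiling} gives~\eqref{lower}.

\emph{Upper bound:} Let $R(g)$ and $\widehat R(g)$ be the population and sample means of $(y-[g(\x)])^2-y^2$. This loss is bounded by $4$, is $4$-Lipschitz in $g(\x)$, and vanishes at $g(\x)=0$. Moreover, $\exc(g)=R(g)-R(g_*)$.

Fix an integer $j\ge1$. By Lemma~\ref{lem:noise}, a network with $\kappa(\Theta)\le j$ lies in $c+j\G$ for a constant $c$, and because of the clipping, we may assume $|c|\le j+1$. By the same lemma, this class has Rademacher complexity at most $Cj\sqrt{\Lambda/n}$. Symmetrization, contraction, and the bounded-differences inequality then give $|\widehat R-R|\le Cj\sqrt{\Lambda/n}$ on the class, except with probability $1/(2nj^2)$. A union bound over $j$ shows that with probability at least $1-1/n$,
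\[
\bigl|\widehat R(g_{\Theta,b})-R(g_{\Theta,b})\bigr|\le\lambda_n\bigl(\kappa(\Theta)+1\bigr)\qquad\text{for all }\Theta,b.
\]
Let $g$ be a network with path norm at most $\kappa$. We use 1.~this display and $\kappa(\hT)\le\hrow(\hT)^{L+1}$, 2.~the optimality of the estimator against the rescaled version of $g$, and 3.~the display again to find
\[
R(\hg_{\operatorname{row}})\le\widehat R(\hg_{\operatorname{row}})+\lambda_n\hrow(\hT)^{L+1}+\lambda_n\le\widehat R(g)+\lambda_n(\kappa+1)\le R(g)+2\lambda_n(\kappa+1),
\]
as desired.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:opt}}
\begin{proof}
Write $\ell:=\ell(n,|S|)$. The event of success intersects the event of Case~(a), so that $\app(C\sqrt{n/\ell})\le\varepsilon$ by~\eqref{lower}. Let $\Lambda'$ be the value of $\Lambda$ at the sample size $n'=Kn$, $K\ge2$. Since $\ell\le n$, Inequality~\eqref{upper} gives
\[
\exc(\hg_{\operatorname{row}})\le\varepsilon+C\sqrt{\Lambda'/(K\ell)}.
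\]
The assumptions ensure $\ell\ge1\vee(\log d)/2\ge\log n$ and, therefore, $\Lambda'\le5L\log(2LK)\,\ell$. The last term is thus at most $\varepsilon$ once $K\ge CL\log(2L/\varepsilon)/\varepsilon^2$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:deep}}
\begin{proof}
The target is a triangle wave with $N:=2^{H-1}$ periods that is in phase with $\chi_N$. Hence, $\E g_*\chi_N=4/\pi^2$. In~(i), Theorem~\ref{thm:ceiling}(a) gives $\kappa_{\{1\}}(\hT)\le4^H/2$. In~(ii), Theorem~\ref{thm:ceiling}(c) gives $\gamma_{\{1\}}(\hT)\le40n^5\le2^H/2$. In both cases, Lemma~\ref{lem:osc} yields $|\E_{\x}[\hg]\chi_N|\le2/\pi^2$. Since $\E\chi_N^2=1/2$, the Cauchy--Schwarz inequality gives
\[
\exc(\hg)\ge2\bigl(\E_{\x}(g_*-[\hg])\chi_N\bigr)^2\ge\frac{8}{\pi^4}\ge\frac1{13}.
\]

The identity $2|t|-1=2f(t)+2f(-t)-1$ represents the target with $H$ hidden layers of two neurons, path norm $4^H$, and $6H-1$ nonzero parameters in $[-2,2]$. The upper bounds now follow from~\eqref{upper} and Lemma~\ref{lem:sparse}.
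\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
The idea is that an accurate estimator responds to a small change in the first input, and that this response would lower the loss more if it were used on the noise.

\emph{Step~1: the inputs.} Set
\[
m:=\Bigl\lfloor\frac{\kappa_*\sqrt{n\ell_0}}{4C_1}\Bigr\rfloor,\qquad r:=\Bigl\lfloor\frac{n}{4m}\Bigr\rfloor,\qquad\delta:=\frac{1}{8\kappa_*\sqrt r}.
\]
By the assumptions on $\kappa_*$, the number $m$ exceeds a large multiple of $\ell_0$ and is at most $n/(4C_1)$. Hence, $n/8\le mr\le n/4$, $d-1\ge C_1m$, and $(d-1)/m\ge d/n$. By Proposition~\ref{prop:interp}, there are $z_1,\dots,z_m\in\{0\}\times\{\pm1\}^{d-1}$ such that every vector in $[-1,1]^m$ equals $(\av\tp z_j)_j$ for some $\av$ with $a_1=0$ and $\|\av\|_1\le C_1\sqrt{m/\ell_0}$. Since $\delta\le\sqrt{m/n}/\kappa_*$,
\begin{equation}\label{delta}
\delta\le\delta\,C_1\sqrt{m/\ell_0}\le\frac{C_1m}{\kappa_*\sqrt{n\ell_0}}\le1.
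\end{equation}
Let $\boldsymbol e_1$ be the first unit vector. The inputs are $r$ copies of each $z_j$, $mr$ copies each of $\boldsymbol 0$ and $\delta\boldsymbol e_1$, and $n-3mr\ge n/4$ copies of $-\boldsymbol e_1$. Their second moments are as claimed. The target equals $1/(8\sqrt r)$ at $\delta\boldsymbol e_1$ and vanishes at the other inputs.

\emph{Step~2: the noise.} Let $\tilde u$ be the projection of the noise vector onto the vectors that are constant on the $m+3$ groups of inputs. Let $Z_1,\dots,Z_m$ and $Z_0$ be the standardized noise sums of the groups $z_1,\dots,z_m$ and $\delta\boldsymbol e_1$. Since $\E f(Z_j)>0.39$ and $m$ is large, Chebyshev's inequality gives with probability at least $0.9$ that
\[
\|\tilde u\|_2\le2\sqrt m\qquad\text{and}\qquad\sum_{j=1}^mf(Z_j)-\sqrt m\,Z_0\ge\frac m4.
\]
For a function $g$ with error vector $e:=(g(\x_i)-g_*(\x_i))_i$, the residual sum of squares is $\sum_iu_i^2+F(e)$, where $F(e):=\|e\|_2^2-2\tilde u\tp e$.

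\emph{Step~3: the competitor.} Choose $\av$ as in Step~1 with $\av\tp z_j=\mathbf 1\{Z_j>0\}$, and set $Q:=\delta\boldsymbol e_1\av\tp$. This matrix maps the $z_j$ with $Z_j>0$ to $\delta\boldsymbol e_1$ and all other inputs to $\boldsymbol 0$. Let $\widehat e$, $e'$, and $e^\circ$ be the error vectors of $\hg$, $\hg\circ Q$, and $g_*\circ Q$. The function $\hg\circ Q$ results from replacing $\widehat W^0$ by $\widehat W^0Q$. By~\eqref{delta} and Lemma~\ref{lem:avg}(ii), this does not increase the regularizer. Hence, $F(\widehat e)\le F(e')$. This is the only property of the estimator that we use, which justifies the last sentence of the theorem.

By construction, $\|e^\circ\|_2^2\le2mr/(64r)=m/32$, and Step~2 gives
\[
\tilde u\tp e^\circ=\frac18\Bigl(\sum_{j=1}^mf(Z_j)-\sqrt m\,Z_0\Bigr)\ge\frac m{32}.
\]
Thus, $F(e^\circ)\le-m/32$. Suppose that $\|\widehat e\|_2\le\eta\sqrt m$ for $\eta:=10^{-3}$. The errors of $\hg$ at $\boldsymbol 0$ and $\delta\boldsymbol e_1$ are at most $\|\widehat e\|_2/\sqrt{mr}$, so that $\|e'-e^\circ\|_2\le\sqrt{n/(mr)}\,\|\widehat e\|_2\le3\eta\sqrt m$. Consequently,
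\[
-4\eta m\le F(\widehat e)\le F(e')\le F(e^\circ)+3\eta\sqrt m\,\bigl(2\|e^\circ\|_2+3\eta\sqrt m+2\|\tilde u\|_2\bigr)\le-\frac m{32}+15\eta m,
\]
which is false. We conclude that $\err^2(\hg)\ge\eta^2m/n$, as desired.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
We prove the lower and upper bounds in order.

\emph{Lower bound:} Let $z_1,\dots,z_m$ be the distinct inputs, and let $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ be the empirical inner product and norm over them. The group means $\bar u_j$ of the noise are independent and normal with variance $\tau^2:=m/n$. For $e:=g-g_*$, the loss of $g$ equals $F(e):=\|e\|_m^2-2\langle\bar u,e\rangle_m$ up to a constant, and $\err(g)=\|e\|_m$. We take
\[
N:=\lceil m^{1/4}\rceil,\qquad\alpha:=\frac{(\pi N)^{-\beta}}{2}\wedge\frac{\tau}{C\sqrt\Lambda},\qquad g_*:=\alpha\chi_N\in\mathcal H_\beta.
\]
Let $\chi^\circ$ be $\chi_N$ minus its empirical mean.

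For $g\in\G$, Lemma~\ref{lem:osc} and $\E\chi_N=0$ give $|\E g\chi_N|\le1/\sqrt m$. Symmetrization and Lemma~\ref{lem:noise} then give $\E\sup_{g\in\G}|\langle g,\chi^\circ\rangle_m|\le C\sqrt{\Lambda/m}$, where the centering contributes at most $1/\sqrt m$. Since $m$ is large, Markov's and Chebyshev's inequalities and the normal tail bound yield a numerical constant $C_2$ such that, with probability at least $0.9$,
\begin{gather*}
\sup_{g\in\G}|\langle g,\chi^\circ\rangle_m|\le C_2\sqrt{\Lambda/m},\qquad\|\chi^\circ\|_m^2\ge\frac13,\\
\|\bar u\|_m\le2\tau,\qquad\frac1m\sum_{j=1}^mf(\bar u_j)\ge\frac\tau3,\qquad|\langle\bar u,\chi_N\rangle_m|\le\frac{3\tau}{\sqrt m},
\end{gather*}
and the conclusion of Proposition~\ref{prop:interp} holds for $z_1,\dots,z_m$.

Set $\theta:=\alpha/(8C_1C_2\sqrt\Lambda)$. It suffices to show that $\err(\hg)\ge\theta/8$, and we may assume $\err(\hg)\le\alpha/12$ for this purpose. By Lemma~\ref{lem:noise} and $\|\chi^\circ\|_m\le1$,
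\[
\kappa(\hT)\,C_2\sqrt{\Lambda/m}\ge\langle\hg,\chi^\circ\rangle_m\ge\frac\alpha3-\frac\alpha{12}=\frac\alpha4,
\]
that is, $\kappa(\hT)\ge2C_1\sqrt m\,\theta$. Choose $\av\in\B_d$ with $\av\tp z_j=\mathbf 1\{\bar u_j>0\}/(C_1\sqrt m)$. Proposition~\ref{prop:rewire} with $k=1$ and a suitable $c_1\in[0,1]$ gives a network $g'$ with $g'(z_j)=\theta\,\mathbf 1\{\bar u_j>0\}$ whose regularizer is at most $h(\hT)$. We use 1.~the Cauchy--Schwarz inequality, 2.~the optimality of $\hg$, 3.~the above event and $\theta\le\alpha$, and 4.~$\alpha\le\tau/(C\sqrt\Lambda)$ and $m\ge C\Lambda$ to obtain
\[
-4\tau\err(\hg)\le F(\hg-g_*)\le F(g'-g_*)\le4\alpha^2-\frac{2\theta\tau}{3}+\frac{6\alpha\tau}{\sqrt m}\le-\frac{\theta\tau}{2}.
\]
Hence, $\err(\hg)\ge\theta/8$.

\emph{Upper bounds:} Interpolate $\phi$ linearly on $N\le n$ intervals of equal length. The uniform error is at most $CN^{-\beta}$, the first slope is at most $C(1+N^{1-\beta})$, and each change of slope is at most $CN^{1-\beta}$. The interpolant needs $N$ neurons in the first layer. Any further layers pass on the interpolant plus one through a single neuron, and the output shift subtracts one again. This network has path norm at most $CN^{2-\beta}$ and at most $3N+L+1$ nonzero parameters of size at most $CN$. Lemmas~\ref{lem:noise} and~\ref{lem:insample} with $N=\lceil n^{1/(2\beta+4)}\rceil$ give the first bound. Lemma~\ref{lem:sparse} with $N=\lceil n^{1/(2\beta+1)}\rceil$ gives the second.
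\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:rewire}}
\begin{proof}
We first extract from $\Theta$ an amplifier that acts linearly on nonnegative signals. We then feed it through $k$ disjoint copies of its first layer. Let $\K$ be the sublevel set of $h$ at $h(\Theta)$, and write $\gamma:=\gamma_S(\Theta)$. If $\gamma=0$, the zero network suffices, so that we can assume $\gamma>0$.

\emph{Step~1: making room.} Choose $D_1,\dots,D_L$ and a vector $\xi\in\{0,\pm1\}^d$ with support $S$ such that $\gamma=W^LD_L\cdots W^1D_1W^0\xi$. This expression is a sum of $p_1$ terms, one for each diagonal entry of $D_1$. Keep the $q:=\lfloor p_1/k\rfloor$ largest terms, and set the other entries of $D_1$ to zero. With this new $D_1$,
\[
\gamma':=W^LD_L\cdots W^1D_1W^0\xi\ge\frac{q}{p_1}\gamma\ge\frac{\gamma}{2k}.
\]

\emph{Step~2: aligning the signs.} Define $z_1:=D_1W^0\xi$ and $z_{l+1}:=D_{l+1}W^lz_l$ for $l<L$. Let $E_l:=\operatorname{diag}(\operatorname{sign}z_l)$ with $\operatorname{sign}0:=0$, and $E_{L+1}:=1$. Then $E_lD_l=E_l$, $E_lz_l=|z_l|$, and $E_l|z_l|=z_l$. By Lemma~\ref{lem:avg}(i), the weights $V^0:=E_1W^0$ and $V^l:=E_{l+1}W^lE_l$, $l\ge1$, form an element of $\K$. They satisfy
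\begin{equation}\label{chain}
V^0\xi=|z_1|,\qquad V^l|z_l|=|z_{l+1}|\ \text{ for }1\le l<L,\qquad V^L|z_L|=\gamma'.
\end{equation}
The support $J$ of $z_1$ has at most $q$ elements, and the columns of $V^1$ outside $J$ vanish.

\emph{Step~3: averaging copies.} Since $kq\le p_1$, there are permutation matrices $\Pi_1,\dots,\Pi_k$ that move $J$ to disjoint sets. Let $c:=\gamma/(2k\gamma')\in(0,1]$. By Lemma~\ref{lem:avg}(ii), (iii), and~(i), each
\[
\Theta_r:=\bigl(V^L,\dots,V^2,\ c\,c_rV^1\Pi_r\tp,\ \Pi_r|z_1|\av_r\tp\bigr)
\]
lies in $\K$. By convexity, so does $\Theta':=\sum_r\Theta_r/k$. Take the first-layer shift $\sum_rt_r\Pi_r|z_1|/k$ and no other shifts. The vectors $\Pi_r|z_1|$ are nonnegative and have disjoint supports. Hence, the first hidden layer outputs
\[
\frac1k\sum_{r=1}^kf(\av_r\tp\x+t_r)\,\Pi_r|z_1|.
\]
For $r\ne r'$, the vector $\Pi_r\tp\Pi_{r'}|z_1|$ is supported outside $J$ and is thus annihilated by $V^1$. The next weight matrix, therefore, produces $c\,\psi(\x)V^1|z_1|/k^2$. If $\psi(\x)\ge0$, then~\eqref{chain} shows that all later activation functions receive nonnegative arguments. The output is then $c\gamma'\psi(\x)/k^2=\gamma\psi(\x)/(2k^3)$, as desired.

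For absolute $h$, apply this result to $|\Theta|$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:interp}}
\begin{proof}
We compare support functions. At $w\in\R^m$, the support function of $[-1,1]^m$ is $\|w\|_1$. That of $X\B_s$ is the mean of the $s$ largest values $|w\tp X_j|$, where $X_j$ are the columns of $X$.

Fix $q\in\{1,\dots,m\}$, and split the rows into $q$ blocks of size at most $2m/q$. For a block $I$, the variable $Z:=\sum_{i\in I}w_iX_{ij}$ is symmetric with $\E Z^2\ge\|w_I\|_2^2/3$. Moreover, $\E Z^4\le3(\E Z^2)^2$ because $\E X_{ij}^4\le\E X_{ij}^2\le3(\E X_{ij}^2)^2$. The Paley--Zygmund inequality gives $\Prob(Z\ge\|w_I\|_2/\sqrt{12})\ge3/32>1/11$. Since $\|w_I\|_2\ge\sqrt{q/(2m)}\,\|w_I\|_1$ and the blocks are independent,
\begin{equation}\label{smallball}
\Prob\Bigl(w\tp X_j\ge\tfrac15\sqrt{q/m}\,\|w\|_1\Bigr)\ge11^{-q}.
\end{equation}

The half-spaces of $\R^m$ have VC dimension $m+1$. By the VC inequality \citep[Theorem~8.3.23]{Ver18} and the bounded-differences inequality, there is a numerical constant $C_0$ such that, with probability at least $1-e^{-m}$, the fraction of columns in every half-space is within $C_0\sqrt{m/d}$ of its expectation. Take $C_1\ge484C_0^2$ and
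\[
q:=1\vee\Bigl(m\wedge\Bigl\lfloor\log_{121}\frac{d}{4C_0^2(m\vee s)}\Bigr\rfloor\Bigr)\ge\frac{\ell(m,s)}{C}.
\]
Then $C_0\sqrt{m/d}\le11^{-q}/2$. Hence, for every $w$, at least $11^{-q}d/2$ columns satisfy the inequality in~\eqref{smallball}. This number is at least $s$ if $q\ge2$, and at least $s/22$ if $q=1$. The support function of $X\B_s$ is thus at least $\sqrt{q/m}\,\|w\|_1/110$, which gives the claim for $C_1$ large enough.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:osc}}
\begin{proof}
Fix all inputs but the first. For a continuous, piecewise linear function $g$ on $[-1,1]$ with successive slopes $\sigma_1,\dots,\sigma_k$, set $\sigma_0:=\sigma_{k+1}:=0$ and $M(g):=\sum_{i=0}^k|\sigma_{i+1}-\sigma_i|$. This is a seminorm that vanishes on constants and equals $2$ on the identity.

We claim that $M(f\circ g)\le M(g)$. Subdivide such that $g$ is positive or nonpositive in the interior of each piece. Applying $f$ replaces the slopes $\sigma_i,\dots,\sigma_j$ of each maximal nonpositive run by zeros. Since $\sigma_{i-1}\le0\le\sigma_{j+1}$, the variation across the run becomes $\sigma_{j+1}-\sigma_{i-1}$, which is at most the former variation. This proves the claim.

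Induction over the layers now gives $M(g_{\Theta,b})\le2\kappa_{\{1\}}(\Theta)$. Every slope of $g_{\Theta,b}$ has the form $(W^LD_L\cdots D_1W^0)_1$ and is thus at most $\gamma_{\{1\}}(\Theta)$ in absolute value. Both bounds survive clipping, because $[t]=1-f(2-f(t+1))$. Integration by parts yields
\[
\frac12\int_{-1}^1g(t)\cos\bigl(\pi N(t+1)\bigr)\,dt=-\frac1{2\pi N}\int_{-1}^1g'(t)\sin\bigl(\pi N(t+1)\bigr)\,dt.
\]
In absolute value, the last integral is at most $4\|g'\|_\infty/\pi$ and, by summation by parts, at most $M(g)/(\pi N)$. Averaging over the other inputs concludes the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
The operation in~(i) is affine in $Q$ and preserves the convex set $\K$ if $Q$ is a signed permutation matrix. It thus preserves $\K$ for all $Q\in\Q_l$, which includes the diagonal matrices in question.

Similarly, $W^0\mapsto W^0Q$ preserves $\K$ for all $Q\in\Q_0$. The extreme points of $\B_s$ are the vectors $\xi'/s$, where $\xi'\in\{0,\pm1\}^d$ has $s$ nonzero entries. The matrix $\xi(\xi')\tp/s$ is the average of $s$ signed matchings between the supports of $\xi$ and $\xi'$, one for each cyclic shift. Each matching is a permutation matrix times a diagonal matrix with entries in $\{0,\pm1\}$ and thus lies in $\Q_0$. Linearity in $\av$ gives~(ii).

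Finally, the symmetry with $Q_0=-I$, $Q_1=-I$, and all other $Q_l=I$ changes only the sign of $W^1$. Convexity gives~(iii).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Let $\omega_0:=(1,\dots,1)\tp$ and $\omega_{l+1}:=|W^l|\omega_l$. Then $\kappa(\Theta)=\omega_{L+1}\le\hrow(\Theta)^{L+1}$. A hidden neuron $j$ of layer $l$ with $\omega_{lj}=0$ is constant and can be absorbed into the next shifts. For every other hidden neuron, divide its incoming weights and its shift by $\omega_{lj}$, and multiply its outgoing weights by $\omega_{lj}$. The function is unchanged, all hidden rows now have $\ell_1$-norm at most one, and the output row has $\ell_1$-norm $\kappa(\Theta)$. Pulling this factor out, or spreading it evenly over the layers, gives the claims about rescaling.

We turn to the last claim. Center every neuron at its value for the input $\boldsymbol 0$. A centered neuron applies $f_t(z):=f(z+t)-f(t)$ to an argument $z\in[-1,1]$. On this interval, $f_t=f_{[t]}$, so that we may assume $|t|\le1$. Round each $t$ to the nearest point of a grid $T$ with $2Ln+1$ equidistant points. This changes each activation function by at most $1/(Ln)$, the output by at most $1/n$, and the supremum by at most $\|w\|_2$.

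Let $\G_0$ be the absolutely convex hull of the coordinate functions, and $\G_l$ that of $\{f_t\circ g:t\in T,\ g\in\G_{l-1}\}$. The rounded networks lie in $\G_L$. Write $Z_l:=\sup_{g\in\G_l}\sum_i\zeta_iw_ig(\x_i)$. The contraction inequality \citep[Equation~(4.20)]{LT91} states that applying contractions that vanish at zero to the coordinates does not increase the expectation of a convex, increasing function of such a supremum. For $\mu>0$, it yields
\[
\E e^{\mu Z_l}\le2\sum_{t\in T}\E\exp\Bigl(\mu\sup_{g\in\G_{l-1}}\sum_{i=1}^m\zeta_iw_if_t\bigl(g(\x_i)\bigr)\Bigr)\le2|T|\,\E e^{\mu Z_{l-1}}.
\]
Since $\E e^{\mu Z_0}\le2d\,e^{\mu^2\|w\|_2^2/2}$, we find $\E e^{\mu Z_L}\le e^{2\Lambda+\mu^2\|w\|_2^2/2}$. Jensen's and Markov's inequalities with $\mu=\sqrt\Lambda/\|w\|_2$ conclude the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:insample}}
\begin{proof}
Let $\bar u$ be the mean of the noise. Lemma~\ref{lem:noise} with $w_i=|u_i|$ and normal tail bounds for $\|u\|_2$ and $\bar u$ show that with probability at least $1-1/n$,
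\[
|\bar u|\le\lambda_n\qquad\text{and}\qquad\sup_{g\in\G}\Bigl|\frac2n\sum_{i=1}^n(u_i-\bar u)g(\x_i)\Bigr|\le\lambda_n.
\]
Let $v(g)$ be the empirical variance of $g-g_*$. Since the output shift is free, $\err^2(\hg)=v(\hg)+\bar u^2$. Comparing the objective at $\hg$ with that at an optimally shifted $g=g_{\Theta,b}$ gives
\[
v(\hg)\le v(g)+\frac2n\sum_{i=1}^n(u_i-\bar u)\bigl(\hg(\x_i)-g(\x_i)\bigr)+\lambda_n\pen(\Theta)-\lambda_n\pen(\hT).
\]
By Lemma~\ref{lem:noise}, the noise term is at most $\lambda_n(\kappa(\hT)+\kappa(\Theta))$. The claim follows from $\kappa\le\pen$ and $v(g)\le\err^2(g)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:sparse}}
\begin{proof}
We use the standard oracle inequality for least squares: if a class has a $1/n$-cover of size $M$ in the supremum norm, the expected error is at most $C$ times the sum of the best error in the class and $\log(2M)/n$. See \citet[Chapter~11]{GKKW02} for bounded outputs and the proof of \citet[Lemma~4]{SH20} for the in-sample error under normal noise.

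There are at most $2P$ parameters, so that we may assume $\nu\le2P$, and there are at most $(2P)^\nu$ maximal supports. On a fixed support, the neurons of layer $l$ are bounded by $(\nu B)^l$. Changing each parameter by at most $\delta$ thus changes the output by at most $(L+1)\nu\delta(\nu B)^L$. A grid on the parameters then gives $\log M\le C\nu L\log(PnB)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The results in Section~\ref{sec:main} show that in high dimensions, the path norm decides which targets can be learned with absolute regularizers. At a fixed accuracy and depth, tailoring such a regularizer to the target saves at most a constant or logarithmic factor in the sample size over row-wise scale regularization. The results in Section~\ref{sec:examples} show that sparsity constraints, in contrast, can save an exponential factor.

Each of the structural assumptions matters. Nonconvex penalties can attain the rates of sparsity constraints \citep{OK22}. Without symmetry, a convex regularizer could confine the weights to the support of the target. And in low dimensions, some condition on the width is needed, because a narrow network has few parameters to begin with.

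Our results also have limitations. They concern global minimizers and fully connected networks; an algorithm that stops at a local minimum is not bound by the ceiling. The factor $1/\varepsilon^2$ in Corollary~\ref{cor:opt} means that we compare sample sizes at a fixed accuracy rather than rates. We do not claim that the exponents in Cases~(b) and~(c) of Theorem~\ref{thm:ceiling} are sharp. For regularizers that are symmetric but not absolute, we bound only the gain. Finally, the exact rate in Theorem~\ref{thm:smooth} uses repeated inputs; for i.i.d.\ inputs, the best rate lies between $n^{-\beta/2}$ and $n^{-\beta/(\beta+2)}$, and its value remains open.

In summary, a practical method that matches sparsity constraints in wide, deep networks has to give up convexity, symmetry, or the global minimum as its goal.

\end{document}
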